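# Non-stationary Continuum-armed Bandits with Low-rank Changes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tuning $d$ hyperparameters in a changing environment is a non-stationary continuum-armed bandit problem. With Lipschitz rewards and $\Gamma$ stationary epochs, its minimax dynamic regret is about $\Gamma^{1/(d+2)}T^{(d+1)/(d+2)}$, because every change forces a new search of the whole space. Many changes, however, only reweight a few unobserved types of users. We show that the cost of such changes is independent of the dimension.

Suppose the environment is oblivious and the horizon splits into $R\le\Gamma$ regimes, in each of which the mean reward functions span an unknown space of dimension at most $r$. We give a method that knows $r$ and $T$, but neither $R$, $\Gamma$ nor the change points. With high probability its dynamic regret is at most
$$F\cdot\Big(R^{\frac1{d+2}}T^{\frac{d+1}{d+2}}+\sqrt{\Gamma T}\Big).$$
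The factor $F$ is polylogarithmic in $T$ for fixed $r$, and is $T^{o(1)}$ whenever $r=T^{o(1)}$. For $r\ge2$ the bound is minimax optimal up to $F$. With $K$ arms, the method replaces the usual rate $\sqrt{K\Gamma T}$ by $F\sqrt{(RK+\Gamma)T}$. No incoherence, diversity or separation condition is needed. The result is statistical: the method takes exponential time.

## 1 INTRODUCTION

The best hyperparameters of a deployed retrieval system move with its traffic. Lu et al. [1] modelled this as a continuum-armed bandit whose Lipschitz reward function has $\Gamma$ stationary epochs. They stated a dynamic regret bound of order $\Gamma^{1/4}T^{3/4}$ for one hyperparameter, and left the joint tuning of several hyperparameters open.

The minimax rate for $d$ hyperparameters is now known to be $\Gamma^{1/(d+2)}T^{(d+1)/(d+2)}$ up to logarithms [2]. This is the regret of starting afresh in every epoch. It makes joint tuning look hopeless, since accuracy $\varepsilon$ requires a typical epoch to last $\varepsilon^{-d-2}$ rounds.

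The experiment in [1] suggests a different model. There the encoder is frozen, and non-stationarity is produced by ordering users according to their most active hour. What changes is the population. If it consists of $r$ types with reward curves $f_1,\dots,f_r$, the mean reward is $\mu_t=\sum_k p_t(k)f_k$. A learner who knew the curves would face an $r$-dimensional linear bandit. Our learner knows neither the curves nor the weights, observes no types, and cannot return to a past epoch. Every epoch may be too short for even one pass over the hyperparameter space.

In this paper we prove that the nonparametric search need only be paid for once. For fixed $r$ and obliviously chosen weights, we obtain dynamic regret $\tilde O(T^{(d+1)/(d+2)}+\sqrt{\Gamma T})$. Up to $T^{d/(d+2)}$ changes are therefore free, apart from logarithms. Over a long horizon, epochs of average length about $\varepsilon^{-2}$ suffice for accuracy $\varepsilon$ in every dimension. For $d=1$ and $\Gamma=T^{1/3}$, the exponent of $T$ is $5/6$ in [1], $7/9$ in [2], and $2/3$ here.

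The curves may themselves be replaced an unknown number of times. Hence the same method attains the unstructured minimax rate, up to the factor $F$, when there is no low-rank structure. The method is not computationally efficient.

## 2 RELATED WORK

Stationary Lipschitz bandits have minimax regret of order $T^{(d+1)/(d+2)}$ up to logarithms [3, 4]. For non-stationary bandits, Auer et al. [5] and Wei and Luo [6] adapt to an unknown number of changes by exploring at random times on several scales, an idea we also use. Nguyen et al. [2] obtain the optimal Lipschitz rate in terms of significant shifts. That notion discounts changes that leave some arm nearly optimal, but charges the full nonparametric price for all others. Our refinement is incomparable: it makes changes cheap even when they move the optimum.

Low-rank structure has been studied mostly with labelled tasks. For users served in parallel, Jain and Pal [7] obtain $T^{2/3}$-type regret at constant rank and $\sqrt T$-type regret at rank one, under incoherence. For linear tasks in sequence, Qin et al. [8] assume task diversity. Duong et al. [9] remove that assumption for ellipsoidal action sets and known task boundaries, with an overhead that includes the $2/3$ power of the number of tasks. See [10] for subsequent efficient algorithms.

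Other related models have few optimal arms [11], a discrete latent state [12], or a moving subspace in a linear contextual bandit [13]. We know of no earlier bound of order $\sqrt{(K+\Gamma)T}$ for arbitrary constant-rank sequences with unknown change points.

Our construction uses the halving algorithm and Winnow [14], geometric subsampling [15], and barycentric spanners [16]. The experts of Section 4.1 adapt the fingerprint idea of the graph container method [17]. Lemma 1 is a volumetric bound in the spirit of the eluder dimension [18].

## 3 PRELIMINARY

The arms form a known compact metric space $\mathcal X$ of diameter at most one. Let $K(\varepsilon)$ be the least size of an $\varepsilon$-net. In round $t\in[T]$ the learner chooses $x_t$ and observes $Y_t(x_t)$, whose mean is $\mu_t(x_t)$. The dynamic regret is
$$\mathrm{DR}(T)=\sum_{t=1}^T\Big(\max_x\mu_t(x)-\mu_t(x_t)\Big).$$
We assume the following.

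- Rewards lie in $[0,1]$ and are independent across rounds.
- Each $\mu_t$ is 1-Lipschitz.
- The reward distributions are fixed before play begins.

A sequence $\nu_1,\dots,\nu_T:\mathcal X\to[0,1]$ has **type $(r,R,\Gamma)$** if $[T]$ has two partitions into intervals:

- at most $\Gamma$ *epochs*, on each of which the sequence is constant;
- at most $R$ *regimes*, on each of which its functions span a space of dimension at most $r$.

Every sequence with $\Gamma$ epochs has type $(r,\Gamma,\Gamma)$. The learner is given $T$ and an integer $1\le r\le T$.

**Parameters.** Let $\ell=\lceil\log_2T\rceil$, $\Lambda=20\ell$ and $q=\lceil10\log_bT\rceil$, where $b,\rho,D$ follow one of two configurations:

- (A) $b=8$, $\rho=1+1/q$, $D=14(r+1)(5q)^{r+1}\ell$;
- (B) $b=8\lceil\exp\sqrt{\ln T\ln 2r}\,\rceil$, $\rho=4(r+1)$, $D=35(r+1)\ell$.

Put
$$G=\frac{3\rho^{q+2}}{\rho-1},\qquad \gamma=\frac1{600\,\ell\Lambda b^2q^2},\qquad \Phi=bDG,$$
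and use the configuration with the smaller $\Phi$. We write $X\lesssim Y$ if $X\le\Phi^CY$ for an absolute constant $C$. The letter $F$ denotes such a power $\Phi^C$, so
$$F\le\min\Big\{(\log T)^{O(r)},\ \exp O\big(\sqrt{\log T\log 2r}\big)\Big\}.$$
We assume that $T$ exceeds an absolute constant and that $\Phi\le T$. Otherwise our regret bounds are trivial.

**Concentration.** Let $X_1,X_2,\dots$ be adapted indicators with conditional means $p_1,p_2,\dots$. With probability at least $1-2e^{-\Lambda}$, for all $n$,
$$\tfrac12\sum_{k\le n}p_k-\Lambda\ \le\ \sum_{k\le n}X_k\ \le\ 2\sum_{k\le n}p_k+\Lambda. \tag{1}$$
This is Ville's inequality for the supermartingales $\exp\sum(p_k/2-X_k)$ and $\exp\sum(X_k-2p_k)$.

## 4 METHOD

Precise measurements are affordable only at nearly optimal arms, and these arms change over time. We therefore first build a tracker that predicts all values on a changing list of arms while probing only a few arms of that list. We then run one tracker for each level of accuracy.

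### 4.1 Tracking with Few Probes

Fix $K\le T$ arms and $\delta\in[T^{-2},1]$. Let $\mathbb G$ consist of the points of $[-1,1]^r$ whose coordinates are multiples of $T^{-5}$. A *grid sequence* has the form
$$g_n(a)=\langle\theta_n,u_n(a)\rangle,\qquad \theta_n\in\mathbb G,\quad u_n:[K]\to\mathbb G .$$

In each of at most $T$ *steps*, the tracker receives a list $S_n\subseteq[K]$ and outputs a prediction $\hat f_n$ on $S_n$. It then places at most one arm of $S_n$ in each of $P$ probe slots. Slot $p$ answers arm $a$ with a number $y_{n,p}(a)$ within $\delta$ of $g_n(a)$. The lists, the grid sequence and the answer tables are fixed in advance.

Every component below has its own slots and its own random coins. A list has *capacity* $L$ if it always holds at most $L$ arms. A *random probe* draws a uniform position in $[L]$ and probes the arm in that position, if there is one. The *error* of a claimed value $c_n(a)$ is $|c_n(a)-g_n(a)|$. For integers $e$ define
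$$\lambda_e=3\delta\rho^{e+1}/(\rho-1).$$
Then $\lambda_0>2\delta$, $(\rho-1)\lambda_0\ge2\delta$ and $\lambda_{q+1}=G\delta$.

**Learner.** Encode grid sequences of length $T$ by a prefix-free code. If $u_n$ has $R$ constant pieces and $\theta_n$ has $\Gamma$, use $O(r\ell(RK+\Gamma))$ bits. Give each sequence weight $2^{-\text{length}}$.

For each listed arm, the learner claims the weighted median $c_n(a)$ of the surviving sequences, or zero if none survives. It makes one random probe and deletes the sequences that differ from the answer by more than $\delta$. All claims lie in $[-r,r]$.

These claims are correct at most arms. The remaining components locate the arms at which they are wrong.

**Selector.** A selector has a ground set $J$, a capacity $L\le|J|$, and thresholds $\tau_a\ge\lambda_0$. It receives lists $S_n\subseteq J$ with claims $c_n$, and outputs sublists. Put $s=\gamma^2L/D$.

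An *expert* is a finite set of instructions. It keeps a set $U_a$ for every $a\in J$, initially $\mathbb G$. Each step has at most one instruction of each of two kinds.

- A *reset* restores every $U_a$ to $\mathbb G$ at the start of the step.
- An *item* $(n,\theta,X)$, with $\theta\in\mathbb G$ and $|X|\le s$, makes the expert output $X\cap S_n$. For each $a\in S_n\setminus X$, it then deletes from $U_a$ all $u$ with $|\langle\theta,u\rangle-c_n(a)|\ge\tau_a/\rho^2$.

Using the sets $U_a$ before any deletion in step $n$, define
$$Q_n(\theta,x)=\{a\in S_n:\ |\langle\theta,u\rangle-c_n(a)|\ge x\tau_a\text{ for some }u\in U_a\}.$$
Call $\theta\in\mathbb G$ *admissible* if $|Q_n(\theta,1/\rho)|\le s$. In a step without an item, the expert outputs the union of $Q_n(\theta,1)$ over admissible $\theta$.

Encode experts by a prefix-free code with $O(\ell)$ bits per reset and $O(\ell(r+|X|))$ bits per item. Start with weights $2^{-\text{length}}$. The selector outputs the arms that are output by at least a $\gamma$ fraction of the total weight. By Lemma 2 there are at most $\gamma L$ such arms.

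The selector makes one random probe. An answer $y$ at $a$ is a *hit* if $|y-c_n(a)|\ge\tau_a+\delta$. Thus a hit implies error at least $\tau_a$, and error at least $\rho\tau_a$ guarantees a hit. Each step is declared *enabled* or not, as described below. If an enabled step has a hit at an arm outside the selector's output, the selector *updates*: it doubles the weight of every expert that output this arm.

**Finders.** Steps with many errors produce most hits and could drown out steps with few errors. Finders recognize the former.

Draw once independent integers $\xi_a\ge0$ with $\Pr[\xi_a\ge k]=b^{-k}$. For $q<j\le2q$, finder $j$ uses
$$J_j=\{a:\xi_a\ge j-q\},\qquad \tau_a=\lambda_{\max(0,\,j-\xi_a)}.$$
Let $m_0=17\Lambda b^4$ and $L_0=\lceil2m_0D/\gamma^2\rceil$. The finder starts with the list $S_n\cap J_j$, of capacity $|J_j|$. While the capacity $L$ exceeds $L_0$, it passes the list through a further selector, which reduces the capacity to $\lfloor\gamma L\rfloor$. This chain has at most $\ell$ selectors.

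The finder probes its entire final list and raises an *alarm* if there are at least $3\Lambda$ hits. Its selectors are enabled exactly when no finder of index above $j$ raises an alarm.

**Sweep.** A sweep receives lists of capacity $L$ with claims, and runs its own finders on them. For $0\le i<q$ and $q\le j\le2q$, it also runs a selector $(i,j)$ on these lists, with ground set $[K]$ and all thresholds equal to $\lambda_i$. This selector is enabled exactly when no finder of index above $j+2$ raises an alarm.

The sweep removes the outputs of all selectors $(i,j)$ from the list. This removes at most $q(q+1)\gamma L\le L/(2\ell+2)$ arms.

> **Algorithm 1: Tracker (one step)**
>
> There are layers of capacities $K,\lfloor K/2\rfloor,\dots,1$. The first receives $S_n$. The *certificate* $B$ starts at zero.
>
> 1. In each layer, obtain claims from that layer's learner.
> 2. Pass the layer's list through $\ell+1$ successive sweeps, all using those claims.
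> 3. Set $\hat f_n$ equal to the claims on the remaining arms. Send the removed arms to the next layer.
> 4. After the last layer, run a separate family of finders on $(S_n,\hat f_n)$. If any raises an alarm, add $1$ to $B$.
> 5. Make a random probe of $S_n$ with capacity $K$. If line 4 had no alarm and the answer differs from $\hat f_n$ by at least $\lambda_q+\delta$, add $K$ to $B$.

The last layer removes nothing, so every listed arm receives a prediction. The number of slots satisfies $P\lesssim1$. All predictions and probes of a step are chosen before any of its answers is seen, since alarms affect only updates and the certificate.

Call step $n$ *bad* if $|\hat f_n(a)-g_n(a)|\ge G\delta$ for some $a\in S_n$. Let $B_n$ be the certificate after step $n$.

**Theorem 4.1.** *Suppose $u_n$ has at most $R$ constant pieces and $\theta_n$ has at most $\Gamma$. With probability at least $1-T^{-4}$, for every $n$:*

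*(a) at most $2B_n+2\Lambda K$ of the first $n$ steps are bad;*

*(b) $B_n\lesssim RK+\Gamma$.*

**Remark 4.1.** Random probes need up to $K$ steps to find a single wrong arm, which suggests $K\Gamma$ bad steps. The gain comes from the items. One item costs few bits but constrains about $L$ arms at once. An expert therefore needs only about $K/L$ bits per regime, and each bit is learned in about $L$ steps.

### 4.2 Multi-scale Play

The bandit method proceeds in *runs*. A run of depth $I$ plays on a $2^{-I}$-net of size $K=K(2^{-I})$ and has budget $H=4^{-I}T$. For $0\le i\le I$ put
$$\Delta_i=2^{-i},\qquad \delta_i=\Delta_i/(G+1),\qquad w=\lceil9\Lambda\ell^2P^2(G+1)^2\rceil .$$

Scale $i\ge1$ owns a fresh tracker with $\delta=\delta_i$. It divides the run into *blocks* of length $w2^{I+i}$, and each block into $2^{I-i}$ *sub-blocks* of length $w4^i$. Blocks of different scales are nested. During a block the scale holds a list $S^i$ and a prediction $\hat f^i$, which define
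$$C^i(x)=\Big\{a\in S^i:\ \hat f^i(a)\ge\max_{S^i}\hat f^i-x\Delta_i\Big\}.$$
Scale $0$ is always *live*, lists the whole net, and predicts zero.

> **Algorithm 2: Multi-scale play**
>
> Start a run at the largest depth $I\ge0$ with $K(2^{-I})\le4^{-I}T$. In each round:
>
> 1. For $i=1,\dots,I$:
>    - If a block of scale $i$ begins, make the scale live and set $S^i=C^{i-1}(6)$. Obtain $\hat f^i$ and the probes from its tracker. Choose a uniform sub-block as the *burst*.
>    - Unless scale $i-1$ is live and $C^{i-1}(2)\subseteq S^i\subseteq C^{i-1}(10)$, *suspend* scale $i$ for the rest of its block.
> 2. Draw a uniform label $(i,p)\in[I]\times[P]$. If scale $i$ is live, is in its burst, and has an arm in slot $p$, play that arm. Otherwise play a maximizer of $\hat f^j$, where $j$ is the largest live scale.
> 3. When an unsuspended block of scale $i$ ends, complete the tracker's step. The answer in slot $p$ is $IP/(w4^i)$ times the total reward of the burst's rounds labelled $(i,p)$. For a suspended block, discard the step and leave the tracker unchanged.
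> 4. If some scale has certificate above $H$, or more than $H$ suspended blocks, start a new run of depth $I-1$.
>
> A run of depth zero plays an arbitrary arm until the end.

Every run satisfies $1\le K\le H$ and $\delta_i\ge T^{-2}$.

**Theorem 4.2.** *Let $\varepsilon\in(0,1]$. Suppose that $\max_t\|\mu_t-\nu_t\|_\infty\le\varepsilon$ for some sequence $\nu$ of type $(r,R,\Gamma)$ with*
$$R\,K(\varepsilon)+\Gamma\le\varepsilon^2T. \tag{2}$$
*Then Algorithm 2, which is not given $\varepsilon$, $R$ or $\Gamma$, satisfies $\mathrm{DR}(T)\le F\varepsilon T$ with probability at least $1-1/T$.*

**Corollary 4.3.** *Let $\mu$ have type $(r,R,\Gamma)$, and put $V=\sum_{t<T}\|\mu_{t+1}-\mu_t\|_\infty$. Each of the following holds with probability at least $1-1/T$.*

*(a) On $[0,1]^d$ with the sup norm,*
$$\mathrm{DR}(T)\le F\Big(R^{\frac1{d+2}}T^{\frac{d+1}{d+2}}+\min\big\{\sqrt{\Gamma T},\,V^{1/3}T^{2/3}\big\}\Big).$$

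*(b) With $K$ arms, $\mathrm{DR}(T)\le F\sqrt{(RK+\Gamma)T}$.*

*Proof.* On the cube, $K(\varepsilon)\le\lceil1/(2\varepsilon)\rceil^d\le\varepsilon^{-d}$. For the bound in $\Gamma$, take $\nu=\mu$ and $\varepsilon=\max\{(2R/T)^{1/(d+2)},\sqrt{2\Gamma/T}\}$.

For the bound in $V$, take $\varepsilon=\max\{(4R/T)^{1/(d+2)},(2V/T)^{1/3}\}$. Reset $\nu_t$ to $\mu_t$ at the start of each regime and whenever $\|\mu_t-\nu_{t-1}\|_\infty>\varepsilon$, and keep it constant otherwise. Then $\nu$ has type $(r,R,R+\lfloor V/\varepsilon\rfloor)$, and (2) holds.

For (b), use the discrete metric and $\varepsilon=\sqrt{(RK+\Gamma)/T}$. In every case the claim is trivial if $\varepsilon>1$. ∎

**Proposition 4.4.** *Let $d\ge1$, $r\ge2$ and $1\le R\le\Gamma\le T$. Every learner has expected dynamic regret $\Omega(R^{1/(d+2)}T^{(d+1)/(d+2)}+\sqrt{\Gamma T})$ on some 1-Lipschitz sequence of type $(r,R,\Gamma)$ on $[0,1]^d$.*

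The proof uses standard constructions and is in Appendix B.

**Remark 4.2.** A sequence with $r$ epochs has type $(r,1,r)$. By Proposition 4.4, such sequences force regret $\Omega(r^{1/(d+2)}T^{(d+1)/(d+2)})$. So for fixed $d$ and $r=T^c$ with $0<c<1$, no method satisfies Corollary 4.3(a) with $F=T^{o(1)}$.

## 5 ANALYSIS

### 5.1 Proof of Theorem 4.1

Write $M=RK+\Gamma$. The following geometric lemma is proved in Appendix A.

**Lemma 1.** *Let $x_1,z_1,\dots,x_N,z_N\in\mathbb R^{r+1}$ have Euclidean norm at most $T^7$. Suppose $|\langle x_i,z_i\rangle|\ge\rho$ for all $i$, and $|\langle x_l,z_i\rangle|\le1$ for $l<i$. Then $N\le D$.*

**Lemma 2.** *Every expert outputs at most $Ds$ arms. Hence a selector outputs at most $Ds/\gamma=\gamma L$ arms.*

*Proof.* This is clear in a step with an item. In any other step $n$, repeatedly choose an output arm $a_i$ outside $\bigcup_{l<i}Q_n(\vartheta_l,1/\rho)$. Choose with it an admissible $\vartheta_i$ and $v_i\in U_{a_i}$ such that $|\langle\vartheta_i,v_i\rangle-c_n(a_i)|\ge\tau_{a_i}$. Lemma 1 applies to
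$$x_l=(\vartheta_l,-1),\qquad z_i=\rho\,(v_i,c_n(a_i))/\tau_{a_i}.$$
The process therefore stops within $D$ choices. The output is then covered by at most $D$ sets of size at most $s$. ∎

For a given selector, let $\chi_n$ indicate that step $n$ is enabled. Let $z_n$ count its listed arms with error at least $\tau_a$. Let $d_n$ count its listed arms that have error at least $\rho\tau_a$ and are not output.

**Lemma 3.** *Let $1\le m\le s/2$. Let $\mathcal N$ be a fixed set of steps, in each of which at most $m$ listed arms have error at least $\tau_a/\rho^2$. With probability at least $1-4e^{-\Lambda}$,*
$$\sum_{n\in\mathcal N}\chi_nd_n\le A\,mR|J|+16\gamma\sum_{n\notin\mathcal N}\chi_nz_n,$$
*where $A=O(r\ell D^2/\gamma^2)\lesssim1$.*

*Proof.* We first construct an expert in hindsight, going through the steps in order. Insert a reset whenever $u_n$ changes. If $n\in\mathcal N$ and the true $\theta_n$ is not admissible, insert the item $(n,\theta_n,X_n)$. Here $X_n$ consists of the listed arms with error at least $\tau_a/\rho^2$.

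The true vector $u_n(a)$ is never deleted from $U_a$. So in every step of $\mathcal N$, the expert outputs all listed arms with error at least $\tau_a$. They lie in $X_n$ if there is an item, and in $Q_n(\theta_n,1)$ otherwise.

Charge each item to the arms of $Q_n(\theta_n,1/\rho)\setminus X_n$, of which there are at least $s/2$. Suppose arm $a$ is charged in steps $n_1<n_2<\cdots$ between two resets. Let $v_i\in U_a$ witness its membership of $Q_{n_i}(\theta_{n_i},1/\rho)$. Since $v_i$ survived the earlier items, Lemma 1 applies to the vectors $\rho^2(\theta_{n_l},c_{n_l}(a))/\tau_a$ and $(v_i,-1)$. Thus $a$ is charged at most $D$ times between resets.

There are therefore at most $2RD|J|/s$ items. Since $L\le|J|$, the expert's code length $\beta$ satisfies $\beta L=O(r\ell D^2mR|J|/\gamma^2)$.

Let $N_1$ and $N_2$ count the updates inside and outside $\mathcal N$. Each update multiplies the total weight, initially at most one, by at most $1+\gamma$. Each update in $\mathcal N$ doubles our expert's weight. Hence $2^{N_1-\beta}\le2^{2\gamma(N_1+N_2)}$, which gives
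$$N_1\le2\beta+4\gamma N_2 .$$

The probe position is independent of the past and of the current list, claims and alarms. So the conditional probability of an update lies between $\chi_nd_n/L$ and $\chi_nz_n/L$. By (1),
$$\sum_{n\in\mathcal N}\chi_nd_n\le2L(N_1+\Lambda),\qquad N_2\le\frac2L\sum_{n\notin\mathcal N}\chi_nz_n+\Lambda .$$
Combining the last three inequalities proves the lemma. ∎

**Finders.** Fix a sweep, or the finders in line 4 of Algorithm 1. Its input lists $S_n$ and claims depend only on components that precede it. Condition on their coins. The input is then fixed, and the variables $\xi_a$ are independent of it.

The *level* $e_n(a)$ is the largest $e\in\{1,\dots,q\}$ such that the error at $a$ is at least $\lambda_e$. It is zero if there is no such $e$. Define the *weight* $W_n$ of the list and the sets $Z_{n,j}$ by
$$W_n=\sum_{a\in S_n}b^{e_n(a)},\qquad Z_{n,j}=\{a\in S_n:e_n(a)+\xi_a\ge j\}.$$
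The *class* $k_n$ is the least $j\ge q$ with $W_n<8\Lambda b^{j+2}$. It is at most $2q$.

We have $\mathbb E|Z_{n,j}|\le W_nb^{-j}$, with equality for $j\ge q$. By (1) we may assume, for all $n$ and $q-1\le j\le2q+1$, that
$$|Z_{n,j}|\le2W_nb^{-j}+\Lambda,\qquad |Z_{n,j}|\ge\tfrac12W_nb^{-j}-\Lambda\ \text{ if }j\ge q, \tag{3}$$
and that $|J_j|\le2Kb^{q-j}+\Lambda$ for every finder. We also assume $\max_a\xi_a\le q$, which fails with probability at most $T^{-9}$.

For finder $j$, the definitions give three facts.

- Listed arms with error at least $\tau_a/\rho^2$ lie in $Z_{n,j-2}$.
- Listed arms with error at least $\tau_a$ lie in $Z_{n,j}$.
- Arms of $Z_{n,j+1}$ lie in $J_j$ and have error at least $\rho\tau_a$.

An alarm thus requires $|Z_{n,j}|\ge3\Lambda$. By (3) and $b\ge8$,
$$\text{finder $j$ raises an alarm}\ \Longrightarrow\ W_n\ge\Lambda b^j\ \Longrightarrow\ j\le k_n+2. \tag{4}$$

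For $j>q$, let $h_j$ count the steps of class $j$ in which no finder of index at least $j$ raises an alarm. The next lemma says that a step is missed less often in proportion to its weight.

**Lemma 4.** *$h_j\lesssim RKb^{q-j}$ for $q<j\le2q$.*

*Proof.* We may assume that class $j$ occurs. Then $8\Lambda b^{j+1}\le Kb^q$, so $|J_j|\le3Kb^{q-j}$.

In a step counted by $h_j$, finder $j$ is enabled and (3) gives $|Z_{n,j+1}|\ge3\Lambda$. Since there is no alarm, some selector of the chain drops an arm of $Z_{n,j+1}$.

Apply Lemma 3 to each selector of the chain, with $\mathcal N=\{n:k_n\le j\}$ and $m=m_0$. This is allowed because $|Z_{n,j-2}|\le m_0$ on $\mathcal N$, and every capacity in the chain exceeds $L_0$. An enabled step of class $j'>j$ is counted by $h_{j'}$ and has $z_n\le17\Lambda b^{j'+2-j}$. Summing over the chain gives
$$h_jb^{j-q}\le3\ell Am_0RK+272\,\gamma\ell\Lambda b^2\sum_{j'>j}h_{j'}b^{j'-q}.$$
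The sum has at most $q$ terms, and $272\gamma\ell\Lambda b^2q<1/2$. Hence $\max_jh_jb^{j-q}\le6\ell Am_0RK$. ∎

**Sweeps.** Consider a layer of capacity $L$. When its learner probes an arm with error above $2\delta$, at least half of the surviving weight is deleted. The true sequence always survives, so this happens $O(r\ell M)$ times. By (1),
$$\sum_n\#\{\text{arms of the layer with error at least }\lambda_0\}\lesssim LM. \tag{5}$$

A sweep is *stuck* in step $n$ if $W_n\ge b^q$ and the arms it leaves have weight above $W_n/2$.

**Lemma 5.** *Each sweep is stuck in $\lesssim M$ steps.*

*Proof.* Fix $i$ and $j$. We claim that, summed over the steps of class $j$, the sweep leaves $\lesssim b^{j-i}M$ arms of level $i+1$.

Put $\mathcal N=\{n:k_n\le j+2\}$ and $m=8\Lambda b^{j+6-i}$. In a step of $\mathcal N$, at most $W_nb^{2-i}\le m$ arms have error at least $\lambda_{i-2}$.

If $m>s/2$, then $L\lesssim b^{j-i}$, and the claim follows from (5).

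Otherwise apply Lemma 3 to selector $(i,j)$. By (4), it is enabled in every step of class $j$. An enabled step outside $\mathcal N$ has class $j'>j+2$, is counted by $h_{j'}$, and has $z_n\le8\Lambda b^{j'+2-i}$. By Lemma 4 these steps contribute $\lesssim RKb^{q-i}$. Since $AmRK\lesssim b^{j-i}RK$, the claim follows again.

Multiply by $b^{i+1}$ and sum over $i$. Over the steps of class $j$, the arms of positive level that are left have total weight $\lesssim b^jM$.

A stuck step of class $j$ has $W_n\ge b^j$. Its arms of level zero weigh at most $K\le b^q/4\le W_n/4$. It therefore contributes at least $b^j/4$ to this total. So each of the $q+1$ classes contains $\lesssim M$ stuck steps. ∎

Call a step *exceptional* if some sweep of some layer is stuck. There are $\lesssim M$ such steps.

In any other step, each sweep halves the weight unless it is already below $b^q$. A layer starts with weight at most $2^\ell b^q$, so after its $\ell+1$ sweeps the weight is below $b^q$. Consequently, in a non-exceptional step, $\hat f_n$ has no arm of level $q$ and has total weight below $(\ell+1)b^q$.

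**The certificate.** In a bad step with no alarm in line 4, line 5 adds $K$ with conditional probability at least $1/K$. Together with (1), this proves (a).

For (b), take levels, classes and $h_j$ with respect to the finders of line 4. By (4), they raise alarms only in exceptional steps. So line 4 adds $\lesssim M$ in total.

Line 5 adds $K$ only when it probes an arm of level $q$. By (1), its total is at most $\Lambda K$ plus twice the number of level-$q$ arms, summed over the steps with no alarm. A step of class $j$ has at most $8\Lambda b^{j+2-q}$ such arms. In class $q$, only exceptional steps contribute. In a class $j>q$, at most $h_j$ steps contribute. Lemma 4 now gives (b).

We used (1) $O(T\ell^4)$ times and the bound on $\max_a\xi_a$ $O(\ell^2)$ times. The total failure probability is at most $T^{-4}$. ∎

### 5.2 Proof of Theorem 4.2

There are at most $\ell$ runs. Fix one, of depth $I\ge1$, and condition on the history before it. For the analysis, continue it to round $T$, ignoring line 4 of Algorithm 2. On its net, write $\operatorname{gap}_t(a)=\max_{a'}\nu_t(a')-\nu_t(a)$. The regret of round $t$ is at most $2^{-I}+2\varepsilon+\operatorname{gap}_t(x_t)$.

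Let $I'$ be the largest $i\le I$ such that $i=0$ or $\delta_i\ge3\varepsilon$. Then $\Delta_{I'}\lesssim2^{-I}+\varepsilon$.

**Step 1: Theorem 4.1 applies to scales $1,\dots,I'$.** Draw all labels and all rewards on the net in advance. The formula in line 3 then defines an answer for every scale, complete sub-block, slot and arm.

By Hoeffding's inequality, each answer is within $\delta_i/3$ of the sub-block average of $\mu_t(a)$, except with probability $2e^{-2\Lambda}$. There are at most $T^4$ answers, since a complete sub-block exists only if $P\le T$. Condition on labels and rewards for which all answers are this accurate.

Fix $i\le I'$. Its lists and suspensions depend only on scales below $i$. Condition on the coins and bursts of those scales, and on the bursts of scale $i$. The lists and answer tables of its unsuspended blocks are then fixed.

Within a regime, choose a basis of maximum volume among the columns of the matrix $(\nu_t(a))_{t,a}$. By Cramer's rule, $\nu_t(a)=\langle\theta_t,u(a)\rangle$ with $u(a)\in[-1,1]^r$. Here $\theta_t\in[0,1]^r$ lists the values at the basis arms, padded with zeros. The average over a burst inside the regime has the same form. A burst that meets several regimes gets its own rank-one factorization.

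Rounding both factors to $\mathbb G$ changes each value by at most $2rT^{-5}\le\delta_i/3$. We obtain a grid sequence within $\delta_i$ of all answers. Its $u_n$ has at most $2R$ pieces and its $\theta_n$ at most $2(R+\Gamma)$. So Theorem 4.1 applies, with certificate $\lesssim RK+\Gamma$.

**Step 2: the run has regret $\lesssim(2^{-I}+\varepsilon)T$.** Call scale $i$ *good* in round $t$ if it is live and $|\hat f^i-\nu_t|\le\Delta_i$ on $S^i$. Scale zero is always good. If scale $i$ is good and $S^i$ contains an arm of gap zero, then
$$\{a\in S^i:\operatorname{gap}_t(a)\le(x-2)\Delta_i\}\ \subseteq\ C^i(x)\ \subseteq\ \{a:\operatorname{gap}_t(a)\le(x+2)\Delta_i\}. \tag{6}$$

In round $t$, let $i\le I'$ be the largest index such that scales $0,\dots,i$ are all good. Each live scale $j\ge1$ satisfies $C^{j-1}(2)\subseteq S^j\subseteq C^{j-1}(10)$. By induction, $S^0,\dots,S^i$ contain all arms of gap zero.

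If $x_t$ is a probe of a scale $j\le i$, its gap is at most $12\Delta_{j-1}=24\Delta_j$. Otherwise $x_t\in C^i(10)$, and its gap is at most $12\Delta_i$. Moreover, either $i=I'$ or scale $i+1$ is not good. Summing over the actual run,
$$\sum_t\operatorname{gap}_t(x_t)\le12\Delta_{I'}T+24\sum_{i=1}^{I'}\Delta_i\big(T_i^{\rm burst}+T_i^{\rm fail}\big). \tag{7}$$
Here $T_i^{\rm burst}$ counts the rounds in bursts of scale $i$, and $T_i^{\rm fail}$ counts the rounds in which it is not good.

A whole block contributes at most $\Delta_iw2^{I+i}=w2^I$ to $\Delta_iT_i^{\rm fail}$, and $2^IH=2^{-I}T$. There are four kinds of rounds to count.

*Bursts.* We have $\Delta_iT_i^{\rm burst}\le2^{-I}T+w2^i\lesssim2^{-I}T$.

*Suspended or unfinished blocks.* The run has at most $H+2$ of these at scale $i$. They contribute $\lesssim2^{-I}T$.

*Sub-blocks on which $\nu$ changes.* By (2), these contribute at most
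$$\min\{\Delta_iT,\ \Gamma w/\Delta_i\}\le\sqrt{w\Gamma T}\lesssim\varepsilon T.$$

*Other sub-blocks of completed blocks.* Call such a sub-block *wrong* if scale $i$ is not good on it. If the burst is wrong, the tracker's step is bad, because $\Delta_i-\delta_i=G\delta_i$. During the run the certificate is at most $H+K\le2H$. So by Theorem 4.1(a), the run has $\lesssim H$ bad steps.

Now leave the bursts of scale $i$ random, and condition on its tracker's coins instead. The prediction in a block depends only on earlier bursts. The conditional probability of a wrong burst is thus the fraction of wrong sub-blocks. By (1), these fractions sum to $\lesssim H$ over the run. Wrong sub-blocks therefore contribute $\lesssim2^{-I}T$.

Substituting into (7) completes Step 2. The same bound is trivial for a run of depth zero.

**Step 3: a run with $2^{-I}\ge\Phi^C\varepsilon$ is the last, for a large absolute constant $C$.** For such a run $I'=I$ and $K\le K(\varepsilon)$. By Step 1 and (2), at every scale both the certificate and the number of bad steps are $\lesssim\varepsilon^2T$. It remains to count suspensions.

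Consider a block of scale $i$ that ends by round $T$. Suppose $\nu$ is constant on it and it contains no bad step of a lower scale. We show by induction on $j\le i$ that, throughout this block, scale $j$ is live and $S^j$ contains every arm of gap at most $8\Delta_j$.

This is clear for $j=0$. Suppose it holds for $j-1$. Then scale $j-1$ is good throughout: either it is scale zero, or its blocks are completed steps that are not bad. By (6), in every round,
$$C^{j-1}(2)\subseteq\{\operatorname{gap}\le4\Delta_{j-1}\}\subseteq C^{j-1}(6)\subseteq\{\operatorname{gap}\le8\Delta_{j-1}\}\subseteq C^{j-1}(10).$$
The second and fourth sets do not change during the block, and every list $S^j$ lies between them. So scale $j$ is never suspended. Since $4\Delta_{j-1}=8\Delta_j$, the induction is complete.

Thus, apart from the final block, every suspended block contains a change of $\nu$ or a bad step of a lower scale. Each scale therefore has $\lesssim\varepsilon^2T$ suspended blocks. As $H\ge\Phi^{2C}\varepsilon^2T$, neither stopping condition is met when $C$ is large enough.

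**Conclusion.** By (2), the first run has $2^{-I}\le2\varepsilon$. By Step 3, every run has $2^{-I}\lesssim\varepsilon$. Summing Step 2 over the runs gives $\mathrm{DR}(T)\lesssim\varepsilon T$. The failure probabilities sum to $O(\ell^2T^{-4})\le1/T$. ∎

## 6 APPLICATION: CANDIDATE GENERATION

In the application of [1], an item becomes a candidate when its similarity to the query exceeds a threshold, and the reward is an F-score. Consider $d$ candidate generators whose thresholds $x\in[0,1]^d$ are tuned jointly.

Suppose users fall into at most $r$ unobserved types. While the encoders are fixed, type $k$ has a 1-Lipschitz expected score $f_k(x)$. The thresholds may interact arbitrarily within $f_k$. A change in the mix of users starts a new epoch, and retraining the encoders starts a new regime.

If these events do not react to the tuner, Theorem 4.2 gives average regret at most $F\varepsilon$ as soon as
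$$T\ \ge\ R\,\varepsilon^{-d-2}+\Gamma\,\varepsilon^{-2}.$$
Only retraining carries a cost exponential in $d$. The type model needs to hold only to accuracy $\varepsilon$.

## 7 CONCLUSION AND FUTURE WORK

For oblivious Lipschitz environments on the cube with rank at most $r\ge2$ in each regime, we determined the minimax dynamic regret up to the factor $F$. It is the sum of a nonparametric term for the regimes and a dimension-free term for the epochs. One method attains it without knowing either count.

The method enumerates exponentially many sequences and experts, and $F$ is large, so we make no practical claim for it. Three questions remain open:

- Is the rate attainable in polynomial time?
- Can $F$ be made polynomial in $r$ and $\log T$?
- Can $\Gamma$ be replaced by the number of significant shifts?

## REFERENCES

[1] S. Lu, Y.-H. Zhou, J.-C. Shi, W. Zhu, Q. Yu, Q.-G. Chen, Q. Da, L. Zhang. Non-stationary continuum-armed bandits for online hyperparameter optimization. WSDM, 2022.

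[2] N. Nguyen, S. Gaucher, C. Vernade. Non-stationary Lipschitz bandits. NeurIPS, 2025. arXiv:2505.18871.

[3] R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. NIPS, 2004.

[4] R. Kleinberg, A. Slivkins, E. Upfal. Multi-armed bandits in metric spaces. STOC, 2008.

[5] P. Auer, P. Gajane, R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. COLT, 2019.

[6] C.-Y. Wei, H. Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. COLT, 2021.

[7] P. Jain, S. Pal. Online low rank matrix completion. arXiv:2209.03997.

[8] Y. Qin, T. Menara, S. Oymak, S. Ching, F. Pasqualetti. Non-stationary representation learning in sequential linear bandits. arXiv:2201.04805.

[9] T. Duong, Z. Wang, C. Zhang. Beyond task diversity: provable representation transfer for sequential multi-task linear bandits. NeurIPS, 2024.

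[10] T. Duong, Z. Wang, C. Zhang. Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity. arXiv:2612.02637.

[11] M. Azizi, T. Duong, Y. Abbasi-Yadkori, A. György, C. Vernade, M. Ghavamzadeh. Non-stationary bandits and meta-learning with a small set of optimal arms. arXiv:2202.13001.

[12] J. Hong et al. Non-stationary latent bandits. arXiv:2012.00386.

[13] H. Khosravi, X. Huo. Catching a moving subspace: low-rank bandits beyond stationarity. arXiv:2605.20269.

[14] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Machine Learning, 1988.

[15] P. Flajolet, G. N. Martin. Probabilistic counting algorithms for data base applications. JCSS, 1985.

[16] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.

[17] D. Kleitman, K. Winston. On the number of graphs without 4-cycles. Discrete Mathematics, 1982.

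[18] D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NIPS, 2013.

## A PROOF OF LEMMA 1

Put $k=r+1$ and
$$\mathcal P_i=\{z\in\mathbb R^k:\ \|z\|\le T^7,\ |\langle x_l,z\rangle|\le1\text{ for all }l<i\}.$$
These are nested symmetric convex bodies, and $z_i\in\mathcal P_i$. Each contains the ball of radius $T^{-7}$, so $\operatorname{vol}\mathcal P_{N+1}\ge T^{-14k}\operatorname{vol}\mathcal P_1$.

*Configuration (A).* Let $z^*$ maximize $\langle x_i,\cdot\rangle$ on $\mathcal P_i$, with value $v\ge\rho$. Put $\eta=1/(5q)$. The set $(1-\eta)z^*+\eta\mathcal P_i$ lies in $\mathcal P_i$. On it, $\langle x_i,\cdot\rangle\ge(1-2\eta)v>1$, so it misses $\mathcal P_{i+1}$. Hence $\operatorname{vol}\mathcal P_{i+1}\le(1-\eta^k)\operatorname{vol}\mathcal P_i$, and $N\le14k(5q)^k\ln T\le D$.

*Configuration (B).* The two sets $(1-1/\rho)\mathcal P_{i+1}\pm z_i/\rho$ lie in $\mathcal P_i$. They are disjoint, since $\langle x_i,\cdot\rangle$ is positive on one and negative on the other. As $\rho=4k$,
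$$\operatorname{vol}\mathcal P_i\ge2(1-1/\rho)^k\operatorname{vol}\mathcal P_{i+1}\ge\tfrac32\operatorname{vol}\mathcal P_{i+1}.$$
Hence $N\le14k\ln T/\ln(3/2)\le D$. ∎

## B PROOF OF PROPOSITION 4.4

We use Bernoulli rewards and draw each epoch's function independently. Given the past, the learner then faces a fresh stationary problem in each epoch. Leftover rounds join the last epoch. It suffices to prove the two terms separately.

*First term.* Use $R$ epochs of length $n=\lfloor T/R\rfloor$. Split the cube into $k^d$ equal cells, where $k=2\lceil n^{1/(d+2)}\rceil$, and put $\alpha=1/(8k)$. In each epoch draw a uniform cell with centre $c$, and set
$$\mu(x)=\tfrac12+(\alpha-\|x-c\|_\infty)_+ .$$
Let $N_c$ count the plays in that cell, and let $\mathbb E_0$ refer to the constant function $1/2$. Each such play contributes at most $5\alpha^2$ to the KL divergence. By Pinsker's inequality,
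$$\mathbb E_cN_c\le\mathbb E_0N_c+n\alpha\sqrt{2.5\,\mathbb E_0N_c}.$$
The average of the right side over cells is at most $n/2+n/8$. Each epoch therefore has expected regret at least $3\alpha n/8=\Omega(n^{(d+1)/(d+2)})$.

*Second term.* Use $\Gamma$ epochs of length $n=\lfloor T/\Gamma\rfloor$, and put $\alpha=1/(8\sqrt n)$. In each epoch set $\mu(x)=\frac12\pm\alpha(2x^{(1)}-1)$ with a uniform sign, where $x^{(1)}$ is the first coordinate. All these functions are mixtures of $x^{(1)}$ and $1-x^{(1)}$, so they form one regime of rank at most two.

Over one epoch, the KL divergence between the two signs is at most $18n\alpha^2<1/2$. Their total variation distance is therefore at most $1/2$. At every arm the two gaps sum to $2\alpha$. Each epoch thus has expected regret at least $n\alpha/2=\sqrt n/16$. ∎
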